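# Zero Error from a Fixed Encoder: Exact Tracking of Aperiodic Motions by Nonlinear Loops under Fine Uniform Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a loop designed for a perfect sensor keeps exact tracking after its output and its reference are passed through the same fixed uniform quantizer. The loop may be nonlinear, multivariable and nonpassive. It is assumed to be Lipschitz, affine in the measurement and exponentially stable, and to obey a high-frequency sign condition that is automatic for relative degree two or more. For references with stationary increments and a random quantizer offset, we prove a necessary and sufficient condition. All such loops have exponentially vanishing error, with probability tending to one as the quantization step decreases, if and only if each reference component almost surely has an occupation density. For a smooth reference, this means nonzero velocity almost everywhere. Under further regularity assumptions, sufficiently fine quantizers give exact tracking for every offset. For strictly proper scalar internal-model loops and incommensurate multitone references, we identify the exact replacement for positive realness at fine quantization.

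## I. Introduction

A fixed uniform quantizer usually turns asymptotic stability into practical stability [1]. Exact convergence is normally recovered by changing the quantizer, through zooming [2], logarithmic spacing [3] or moving thresholds [4]. None of these options is available for an encoder whose thresholds are etched on a scale.

Lohse, Castro, Salton and Fu [5] showed that motion offers another route. They quantize the reference artificially and feed the controller with $q(r)-q(y)$. The error then tends to zero if the loop is linear and positive real, contains an internal model, and follows a periodic reference with enough threshold crossings. Castro, Salton, Fu and Isidori [6] treat nonlinear plants, again through passivity. Passivity excludes relative degree two, and hence ordinary force-driven positioning stages. It is also observed in [5] that some references cannot be tracked. Which loops, and which motions, allow artificial quantization to remove the error altogether?

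This paper answers that question for a small but fixed quantization step $\Delta$. The loops are Lipschitz, affine in the measurement, and exponentially stable with a perfect sensor.

1. Theorem 1 concerns references with stationary increments, a random offset, and loops obeying a high-frequency sign condition. All such loops track exactly, with probability tending to one as $\Delta\to0$, if and only if the reference components have occupation densities. The convergence rate can be arbitrarily close to the unquantized one. No periodicity, exosystem or differentiability is needed.
2. Theorem 2 gives probability one, for every offset, when the reference is bounded, smooth and ergodic and has a bounded joint density of position and velocity.
3. Theorem 3 is deterministic. For smooth references that never stall, ignoring the sensor at very low speeds removes the sign condition and all exceptional offsets. It also gives a noise gain independent of $\Delta$.
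4. Theorem 4 treats the linear loop $H(s)$ of [5], taken strictly proper, with incommensurate multitone references. The exact condition is closed-loop stability together with $\lim_{s\to\infty}sH(s)\ge0$.

These results do not contain those of [5], [6], which also allow coarse quantizers. We know of no earlier exact tracking theorem under a fixed uniform quantizer for nonpassive nonlinear loops with aperiodic references.

Several ideas are borrowed. Crossing times were used for state estimation in [7]. The reference acts as a dither, and the smoothing of a nonlinearity by the amplitude distribution of a dither is classical [8], [9]. A related mechanism appears in regularization by noise [10]. Our use of maximal functions for a non-Lipschitz flow follows the spirit of [11].

The new difficulty is that exact convergence needs estimates *relative* to the error, at every scale below $\Delta$. At those scales the quantizer acts as a train of impulses of gain $\Delta/|\dot r|$. An aperiodic reference may nearly graze a threshold infinitely often, so these gains are unbounded however small $\Delta$ is. We show that their total over a time window exceeds $u$ with probability $O(u^{-1}\log u)$, while the resulting amplification is at most $\exp(c\sqrt u)$. The ergodic theorem then applies. Section II develops the theory and Section III applies it.

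## II. Artificial Quantization in Nonlinear Loops

Let $y,r\in\mathbb R^p$ be the output and a continuous reference, and let $e=r-y$. Vectors carry the $\ell^1$ norm and matrices the induced norm. For a subset of the real line, $|\cdot|$ is Lebesgue measure. Each channel has a quantizer

$$q(z)=\theta+\Delta\left(\left\lfloor\frac{z-\theta}{\Delta}\right\rfloor+\frac12\right)$$

with thresholds $\theta+\Delta\mathbb Z$. The *offset* $\theta\in[0,\Delta)$ may differ between channels and never changes in time. To allow sliding motions, put $Q(z)=[q(z^-),q(z)]$. The controller receives

$$\tilde e_i\in q(r_i)-Q(y_i),\qquad\text{so that } |\tilde e_i-e_i|\le\Delta. \tag{1}$$

Let $x$ be the deviation of the closed-loop state from a steady-state trajectory on which $e=0$. If the measurement enters affinely, replacing $e$ by $\tilde e$ gives

$$\dot x=f(t,x)+g(t,x)(\tilde e-e),\qquad e=h(t,x). \tag{2}$$

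**Assumption 1 (the unquantized design works).** There are $L,M\ge1$, $\lambda>0$ and $R\in(0,\infty]$ such that, for $t\ge0$ and $|x|<R$:

- $f$ is measurable in $t$ and $L$-Lipschitz in $x$, with $f(t,0)=0$;
- $|g|\le L$, and $g$ is $L$-Lipschitz in $(t,x)$;
- $h$ is $C^1$, with $h(t,0)=0$, $|h_x|\le L$ and $|h_t|\le L|x|$;
- solutions of $\dot{\bar x}=f(t,\bar x)$ with $|\bar x(s)|<R/M$ satisfy $|\bar x(t)|\le M\mathrm e^{-\lambda(t-s)}|\bar x(s)|$ for all $t\ge s$.

**Assumption 2 (high-frequency sign).** The matrix $K=-h_xg$ satisfies $K_{jj}\ge\sum_{i\ne j}|K_{ij}|$ for every $j$ and all $(t,x)$.

For relative degree two or more, $K=0$. This is the case whenever plant and controller are both strictly proper. For one output, the assumption is $K\ge0$.

A solution is a locally absolutely continuous $x$, with a measurable $\tilde e$, satisfying (1) and (2) almost everywhere. Solutions exist and can be continued while they stay in a compact subset of $\{|x|<R\}$ [12]. They need not be unique. We say that the loop **tracks exactly at rate $\lambda'>0$** if, for some finite $Z$, every solution with $|x(0)|\le R/(2M)$ continues for all time and satisfies

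$$|x(t)|\le Z\mathrm e^{-\lambda't}|x(0)|. \tag{3}$$

This property is global when $R=\infty$.

We also use the more general loop

$$\dot x=f+g(\chi\tilde e-e)+d,\qquad \tilde e_i\in q(r_i)-Q(y_i+\nu_i). \tag{4}$$

Here $\chi=\operatorname{diag}(\chi_i(t))$ is a measurable *gate* with $\chi_i\in\{0,1\}$. The measurable disturbance and sensor noise satisfy $|d(t)|,|\nu(t)|\le\delta$. Loop (2) is the case $\chi_i\equiv1$, $\delta=0$.

### A. The Reference Signal

Call $r$ **diffuse** if each component spends zero time in every Lebesgue null set. Equivalently, on each bounded interval $I$, each component has an occupation density $\ell\in L^1(\mathbb R)$ [13]:

$$|\{t\in I:r_i(t)\in E\}|=\int_E\ell\qquad\text{for all Borel sets }E.$$

A locally absolutely continuous $r$ is diffuse exactly when every $\dot r_i$ is nonzero almost everywhere. Indeed, the area formula shows that $\dot r_i=0$ almost everywhere on the preimage of a null set, and that the image of $\{\dot r_i=0\}$ is null.

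The following quantity measures the worst relative mistake made by the sensor over $I$ when the true error is a constant $a$:

$$D_i(I)=\sup_{a\ne0}\frac1{|a|}\left|\int_I\chi_i\,[q(r_i)-q(r_i-a)-a]\,dt\right|,\qquad D(I)=\sum_{i=1}^pD_i(I).$$

The integrand is $\Delta$-periodic in $a$, so the supremum may be restricted to $|a|\le\Delta$.

Suppose $r_i$ has occupation density $\ell$ on $I$, and set $\ell_\Delta(z)=\Delta\sum_{k\in\mathbb Z}\ell(z+k\Delta)$. Counting the thresholds between $r_i-a$ and $r_i$ gives, for either sign of $a$,

$$\int_I[q(r_i)-q(r_i-a)]\,dt=\int_\theta^{\theta+a}\ell_\Delta(z)\,dz. \tag{5}$$

**Lemma 1 (Diffuse references).** Let $r$ be diffuse, let $\chi_i\equiv1$, and let $\theta$ be uniform on $[0,\Delta)$. There are numbers $\varepsilon_\Delta\le2|I|$, tending to zero as $\Delta\to0$, such that

$$\mathbb P(D_i(I)>z)\le9\varepsilon_\Delta/z\qquad\text{for all }z>0.$$

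**Proof:** Put $\varepsilon_\Delta=\Delta^{-1}\int_0^\Delta\big|\ell_\Delta-|I|\big|$. The linear map $\ell\mapsto\ell_\Delta-\int\ell$ has norm at most $2$ from $L^1(\mathbb R)$ to $L^1([0,\Delta),dz/\Delta)$. Hence $\varepsilon_\Delta\le2|I|$. For continuous, compactly supported $\ell$, the Riemann sums $\ell_\Delta$ converge uniformly to $\int\ell$. By density, $\varepsilon_\Delta\to0$ for every $\ell$. This is Poincaré's method of arbitrary functions [14].

By (5), $D_i(I)$ is at most the uncentered Hardy–Littlewood maximal function, evaluated at $\theta$, of $\big|\ell_\Delta-|I|\big|\mathbf 1_{[-\Delta,2\Delta]}$. This function has integral $3\Delta\varepsilon_\Delta$. The weak $(1,1)$ inequality, with constant $3$, gives the claim. ∎

For smooth references, a deterministic estimate holds away from low speeds.

**Lemma 2 (Fast crossings).** Let $\dot r_i$ be uniformly continuous, let $v>0$, and let $\chi_i=\mathbf 1\{|\dot r_i|\ge v\}$. Then

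$$D_i(I)\le|\{t\in I:|\dot r_i(t)|<2v\}|+o(1)\qquad(\Delta\to0).$$

The remainder depends only on $\Delta$, $v$, $|I|$ and the modulus of continuity of $\dot r_i$.

**Proof:** Fix $0<\epsilon\le1/2$. Choose $\tau_0$ so that $\dot r_i$ varies by at most $\epsilon v$ on intervals of length $\tau_0$. Split $I$ into at most $1+|I|/\tau_0$ cells of length at most $\tau_0$. Cells on which $\chi_i\equiv0$ contribute nothing.

On any other cell $\Lambda$, the speed lies between $(1-\epsilon)V$ and $(1+\epsilon)V$ for some $V\ge v$. The occupation density on $\Lambda$ therefore lies between the reciprocals of these numbers on the range of $r_i$. That range is an interval of length between $(1-\epsilon)V|\Lambda|$ and $(1+\epsilon)V|\Lambda|$. Consequently,

$$\big|\ell_\Delta-|\Lambda|\big|\le4\epsilon|\Lambda|+2\Delta/v.$$

If $\chi_i\equiv1$ on $\Lambda$, this bounds $D_i(\Lambda)$ by (5). If $\chi_i$ takes both values, the bound increases by at most $|\Lambda|$, because $q(r_i)-q(r_i-a)$ has the sign of $a$. Such a cell lies inside $\{|\dot r_i|<2v\}$. Sum over the cells, then let $\Delta\to0$ and $\epsilon\to0$. ∎

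### B. Asymptotic Tracking

Fix $0<\lambda'<\lambda_1<\lambda$, and choose $T\ge1$ with

$$M\mathrm e^{-\lambda T}\le\tfrac12\mathrm e^{-\lambda_1T}. \tag{6}$$

A *window* is an interval $J=[s,s+T]$. Divide it into $N$ intervals $I_j$ of length $\tau=T/N$, and write

$$\mathcal D_N(J)=\sum_{j=1}^ND(I_j),\qquad \gamma_j=\tau+D(I_j).$$

Let $\sigma$ be the total time in $J$ during which some gate is closed. Unless otherwise stated, $\Delta,\delta\le1$, and $c,c_1,c_2$ denote constants depending only on $p,L,M,\lambda,T$. The value of $c$ may change between occurrences.

Monotonicity of $q$ lets us pass from constant errors to varying ones. On $I_j$,

$$q(r_i)-q(r_i-a)\le\tilde e_i\le q(r_i)-q(r_i-b) \tag{7}$$

whenever $a<\min_{I_j}e_i-\delta$ and $b>\max_{I_j}e_i+\delta$. Suppose $D_i(I_j)$ is finite and put $\bar e_i=\max_{I_j}|e_i|+\delta$. Integrating (7) and taking limits in $a$ and $b$ shows that $w=\chi(\tilde e-e)$ satisfies

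$$\left|\int_{I_j}w_i\right|\le\tau\left(\operatorname{osc}_{I_j}e_i+\delta\right)+D_i(I_j)\bar e_i. \tag{8}$$

Similarly, $|\tilde e_i|\le q(r_i+b)-q(r_i-b)$ for every $b>\bar e_i$, so

$$\int_{I_j}|w_i|\le\big(3\tau+2D_i(I_j)\big)\bar e_i. \tag{9}$$

We also have the pointwise bound $|w|\le p\Delta+\delta$.

**Lemma 3 (Good windows).** Let Assumption 1 hold. Let $x$ solve (4) on $J$ with $|x(s)|<R/M$, and let $\bar x$ be the unquantized solution with $\bar x(s)=x(s)$. Then

$$\sup_J|x-\bar x|\le c\left(\Delta+\delta+\sigma\sup_J|x|\right), \tag{10}$$

and the same holds on initial subintervals of $J$. If $\eta:=\tau+\mathcal D_N(J)+\sigma\le1/c$, then also

$$\sup_J|x-\bar x|\le c\big(\eta|x(s)|+\delta\big). \tag{11}$$

**Proof:** Write (4) as $\dot x=f+gw-g(e-\chi e)+d$. The pointwise bound on $w$ and Gronwall's inequality give (10).

For (11), assume $\eta\le1$ and put $X=\sup_J|x|+\delta$. By (9), $\int_{I_j}|w|\le c\gamma_jX$. Hence $x$ and $e$ oscillate by at most $c\gamma_jX$ on $I_j$, and (8) gives

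$$\left|\int_{I_j}w\right|\le c\big(\tau\gamma_j+D(I_j)\big)X+c\tau\delta.$$

The oscillation of $g(t,x(t))$ on $I_j$ is at most $c\tau+c\gamma_jX$. Multiply the first term by the bound $\int_{I_j}|w|\le c\gamma_jX$, and the second by the bound $\int_{I_j}|w|\le(p+1)\tau$. This shows that freezing $g$ on $I_j$ changes $\int_{I_j}gw$ by at most $c\tau\gamma_jX$.

Now sum over complete intervals, using $\sum_j\gamma_j\le T+1$, and apply (9) to the last incomplete interval. We obtain

$$\sup_{t\in J}\left|\int_s^t[gw-g(e-\chi e)+d]\right|\le c(\eta X+\delta).$$

Gronwall's inequality gives $\sup_J|x-\bar x|\le c(\eta X+\delta)$. Since $X\le M|x(s)|+\delta+\sup_J|x-\bar x|$, estimate (11) follows for small $\eta$. ∎

Two consequences will be used repeatedly.

*Confinement.* Suppose $R<\infty$ and $c(\Delta+\delta+\sigma R)\le R/(4M)$. By (6) and (10), a solution with $|x(s)|\le R/(2M)$ stays in $|x|\le3R/4$ on $J$, and it ends with $|x(s+T)|\le R/(2M)$. If $R=\infty$, linear growth gives global existence.

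*Contraction.* By (6) and (11), there is $\eta_0>0$, independent of $\Delta$, such that $\eta\le\eta_0$ implies

$$|x(s+T)|\le\mathrm e^{-\lambda_1T}|x(s)|+c\delta,\qquad \sup_J|x|\le(M+1)|x(s)|+c\delta. \tag{12}$$

It remains to control the other windows. Lemma 1 gives only a tail of order $1/u$ for their gain, so an amplification bound $\exp(cu)$ would not suffice. The square root in the next lemma is the key step.

**Lemma 4 (Bad windows).** Let Assumptions 1 and 2 hold and let $r$ be diffuse. There is an integer $N_0\ge T$, depending only on $p,L,T$, with the following property. If $u\ge1$ is an integer and $\mathcal D_{N_0u}(J)\le u$, then every solution of (2) on $J$ satisfies

$$\sup_J|x|\le\mathrm e^{c\sqrt u}|x(s)|.$$

**Proof:** Along a solution, $|\dot e+K\tilde e|\le c|x|$. For almost every $t$, no $r_i(t)$ is a threshold, and then $\operatorname{sgn}(e_i)\tilde e_i=|\tilde e_i|$. Assumption 2 gives $\sum_i\operatorname{sgn}(e_i)(K\tilde e)_i\ge0$. Therefore

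$$\frac d{dt}|e|\le c_1|x|\quad\text{almost everywhere}. \tag{13}$$

Take $N=N_0u$, so that $\sum_j\gamma_j\le(T+1)u$. Define

$$V_j=\max_{[s,s+j\tau]}|x|,\qquad E_0=LV_0,\qquad E_j=E_{j-1}+c_1\tau V_j.$$

By (13), $|e|\le E_j$ on $I_j$. If $c_1$ is chosen large enough, (9) yields

$$V_j\le V_{j-1}+c_1\tau V_j+c_1\gamma_jE_j=V_{j-1}+c_1\gamma_jE_{j-1}+\epsilon_jV_j,$$

where $\epsilon_j=c_1\tau(1+c_1\gamma_j)$. Since $\tau\sum_j\gamma_j\le T(T+1)/N_0$, a large $N_0$ ensures that $\epsilon_j\le1/2$ and $\sum_j\epsilon_j\le c$. Thus

$$V_j\le\mathrm e^{2\epsilon_j}(V_{j-1}+c_1\gamma_jE_{j-1}).$$

The weighted sum $W_j=V_j+\sqrt u\,E_j$ then satisfies

$$W_j\le(1+c_1\tau\sqrt u)(V_j+\sqrt u\,E_{j-1})\le(1+c_1\tau\sqrt u)\,\mathrm e^{2\epsilon_j}\left(1+\frac{c_1\gamma_j}{\sqrt u}\right)W_{j-1}.$$

The product of these factors is at most $\exp(c\sqrt u)$, and $W_0=(1+L\sqrt u)|x(s)|$. ∎

A random reference has *stationary increments* if the law of $r(s+\cdot)-r(s)$ does not depend on $s$. Examples include periodic and quasi-periodic signals with uniform phases, outputs of a flow started from an invariant probability measure, and either of these plus a ramp.

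**Theorem 1.** Let $r$ have continuous paths and stationary increments. Let the vector of offsets be uniform on $[0,\Delta)^p$ and independent of $r$.

*i.* Suppose $r$ is almost surely diffuse. Given $L,M,\lambda,R$ and $0<\lambda'<\lambda$, there are events $\Omega_\Delta$ with $\mathbb P(\Omega_\Delta)\to1$ as $\Delta\to0$ and with the following property. On $\Omega_\Delta$, every loop (2) satisfying Assumptions 1 and 2 with these constants tracks exactly at rate $\lambda'$.

*ii.* Suppose $r$ is not almost surely diffuse. Then there are $\beta>0$ and a time-invariant nonlinear loop satisfying both assumptions, with $R=\infty$ and $K=0$, that fails for every $\Delta>0$. Specifically, with probability at least $\beta/4$, it has solutions starting arbitrarily near zero for which $e(t)\not\to0$.

The event $\Omega_\Delta$ serves all the loops simultaneously. The loop may therefore be uncertain, and it may depend on the realization of $r$.

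**Proof:** For each $s$, the value $r(s)-\theta$ modulo $\Delta$ is uniform and independent of the entire path $r$. Hence the process $r-\theta$ modulo $\Delta$ is stationary. The differences $q(r_i)-q(r_i-a)$ depend only on this process.

*Part i.* Let $J_k=[kT,(k+1)T]$, and let $U_k$ be the least integer $u\ge1$ with $\mathcal D_{N_0u}(J_k)\le u$.

For $N=N_0u$, the variable $\mathcal D_N(J_0)$ is a sum of $pN$ nonnegative terms $Y$. By Lemma 1, each satisfies $\mathbb P(Y>z)\le18\tau/z$. Therefore

$$\mathbb E\min(Y,u)\le\tau+18\tau\log(u/\tau).$$

If $\sum Y>u$, then $\sum\min(Y,u)\ge u$. Markov's inequality gives

$$\mathbb P(U_0>u)\le\mathbb P\big(\mathcal D_{N_0u}(J_0)>u\big)\le\frac{c\log(2u)}u. \tag{14}$$

In particular, $U_0$ is almost surely finite and $\mathbb E\,U_0^{3/4}\le c$, uniformly in $\Delta$. Lemma 1 and dominated convergence also give, for each fixed $N$,

$$\mathcal D_N(J_0)\to0\quad\text{in probability as }\Delta\to0. \tag{15}$$

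Choose $N_1$ with $T/N_1\le\eta_0/2$, and put

$$b_k=\sqrt{U_k}\;\mathbf 1\{\mathcal D_{N_1}(J_k)>\eta_0/2\}.$$

By Hölder's inequality and (15),

$$\mathbb E\,b_0\le\big(\mathbb E\,U_0^{3/4}\big)^{2/3}\,\mathbb P\big(\mathcal D_{N_1}(J_0)>\eta_0/2\big)^{1/3}\to0. \tag{16}$$

Take $\Delta$ small enough for confinement. Apply (12) when $b_k=0$, and Lemma 4 when $b_k\ge1$. In both cases,

$$|x((k+1)T)|\le\mathrm e^{-\lambda_1T+c_2b_k}|x(kT)|,\qquad \sup_{J_k}|x|\le(M+1)\mathrm e^{c_2b_k}|x(kT)|.$$

Consequently,

$$\sup_{J_k}|x|\le(M+1)\exp\Big(-\lambda_1kT+c_2\sum_{j=0}^kb_j\Big)|x(0)|.$$

The sequence $(b_k)$ is stationary and integrable. By Birkhoff's theorem, its averages converge almost surely to a variable $\bar b$ with $\mathbb E\,\bar b=\mathbb E\,b_0$. Thus (3) holds on

$$\Omega_\Delta=\{c_2\bar b<(\lambda_1-\lambda')T\}. \tag{17}$$

Markov's inequality and (16) show that $\mathbb P(\Omega_\Delta)\to1$.

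*Part ii.* By stationarity of the increments, some component fails to be diffuse on $[0,1]$ with positive probability. We use only this channel, drop its index, and set the other errors identically to zero. Consider

$$\dot e=-\epsilon e+|\xi|,\qquad \dot\xi=-\xi+(\tilde e-e), \tag{18}$$

where $0<\epsilon<1$ will be chosen below. Both assumptions hold, with $R=\infty$ and $K=0$.

Let $\psi(t)=6t(1-t)$ and define

$$F_k(a)=\int_0^1\psi(t)\,[q(r(k+t))-q(r(k+t)-a)]\,dt.$$

Let $\mu$ be the image under $r$ of the probability measure $\psi\,dt$ on $[0,1]$. It has a singular part with positive probability. The expected mass of its absolutely continuous part is therefore $1-2\beta$ for some $\beta\in(0,1/2]$, independent of $\Delta$.

For $a>0$, we have $F_0(a)=\Delta\sum_j\mu([\theta+j\Delta,\theta+j\Delta+a))$. By Lebesgue's differentiation theorem for measures, $F_0(a)/a$ converges almost surely, as $a\downarrow0$, to a variable $G\ge0$ with $\mathbb E\,G=1-2\beta$. Markov's inequality gives $\mathbb P(G<1-\beta)\ge\beta$. Hence, for some $a_*>0$ depending on $\Delta$, the events

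$$B_k=\{F_k(a)\le(1-\beta)a\ \text{ for all }0<a\le a_*\}$$

have probability at least $\beta/2$. By Birkhoff's theorem, with probability at least $\beta/4$ they occur with limiting frequency at least $\beta/4$.

Choose $\alpha\in(0,1/4]$, depending only on $\beta$, such that

$$(1-\beta)\mathrm e^{2\alpha}-\mathrm e^{-\alpha}<-8(\mathrm e^{2\alpha}-1), \tag{19}$$

and put $\epsilon=\alpha\beta/8$. Take any solution with $e(0)>0$. Then $\mathrm e^{\epsilon t}e(t)$ is nondecreasing.

We claim that if $B_k$ occurs and $e(k)\le a_*/2$, then $e(k+1)\ge\mathrm e^\alpha e(k)$. Otherwise, on $[k,k+1]$,

$$\mathrm e^{-\alpha}e(k)\le e(t)<\mathrm e^{2\alpha}e(k)\le a_*,\qquad \int_k^{k+1}|\xi|\le(\mathrm e^{2\alpha}-1)e(k).$$

Translate $\psi$ to this interval. Integration by parts and $|\psi-\dot\psi|\le8$ give

$$\int\psi\,(\tilde e-e)=\int(\psi-\dot\psi)\,\xi\ge-8(\mathrm e^{2\alpha}-1)e(k).$$

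On the other hand, (7) and $B_k$ bound the same integral above by $[(1-\beta)\mathrm e^{2\alpha}-\mathrm e^{-\alpha}]e(k)$. This contradicts (19) and proves the claim.

Now suppose that $e(t)\to0$ and that the frequency of $B_k$ is at least $\beta/4$. The claim gives

$$\liminf_{k\to\infty}k^{-1}\log e(k)\ge\alpha\beta/4-\epsilon>0,$$

which is impossible. ∎

**Remark 1.** The probability in part *i* cannot in general equal one. Take $r=\sin(2\pi t+\varphi)$ with uniform phase. All the $F_k$ coincide, and $G=\Delta\sum\psi(t)/|\dot r(t)|$, summed over the crossings in $[0,1]$. For every $\Delta$, with positive probability a threshold lies so close below the peak that $G>2$. Choose $\epsilon=\alpha$ so small that $2\mathrm e^{-\alpha}-\mathrm e^{2\alpha}>8(\mathrm e^{2\alpha}-1)$. The preceding argument, using the lower bound in (7), shows that (18) then fails to track.

A periodic reference can repeat the same near-grazing in every period. A sufficiently aperiodic one cannot, and the exceptional offsets disappear.

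**Theorem 2.** Let Assumptions 1 and 2 hold. Let $r$ be stationary and ergodic, with $C^2$ paths and deterministic bounds on $|r|$ and $|\ddot r|$. Suppose each pair $(r_i(0),\dot r_i(0))$ has a bounded probability density. For every $0<\lambda'<\lambda$ there is $\Delta_0>0$ such that, for every $\Delta\le\Delta_0$ and every fixed vector of offsets, loop (2) almost surely tracks exactly at rate $\lambda'$.

**Proof:** Here constants may also depend on the law of $r$. By Fubini's theorem, each $\dot r_i$ is almost surely nonzero almost everywhere, so $r$ is diffuse.

The time-$T$ map of an ergodic flow on a standard probability space is ergodic for all but countably many $T$ [15]. Choose such a $T$ in (6). For fixed offsets we then have $\bar b=\mathbb E\,b_0$ almost surely. By (16) and (17), it suffices to prove (14) and (15) uniformly in the offsets. We treat one channel and, by stationarity, use the window $J=[T,2T]$.

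Let $|\ddot r|\le\kappa$ with $\kappa\ge1$, and let $\rho(t)$ be the distance from $r(t)$ to the nearest threshold. For $0<a\le\Delta$ and $0<v\le\infty$, put

$$S(I,a,v)=\frac\Delta a\,\big|\{t\in I:\rho(t)\le a,\ |\dot r(t)|<v\}\big|.$$

The bounds on $r$ and $\ddot r$ also bound $\dot r$, so the joint density has bounded support. Hence

$$\mathbb E\,S(I,a,v)\le c|I|\min(v,1).$$

Use the superscript "slow" for quantities computed with the gate $\mathbf 1\{|\dot r|<v\}$. For $|a|\le\Delta$, we have $|q(r)-q(r-a)|\le\Delta\mathbf 1\{\rho\le|a|\}$. Also, $S(I,\Delta,v)$ is the total time in $I$ with $|\dot r|<v$. Therefore

$$D^{\rm slow}(I)\le2\sup_{0<a\le\Delta}S(I,a,v).$$

Choose an integer $k_*\ge2$ with $2^{-k_*}\le\tau^2$, and set $a_*=2^{-k_*}\Delta$. Let $\mathcal G$ be the event that some $t\in J$ has $\rho(t)\le a_*$ and $|\dot r(t)|\le4\sqrt{\kappa a_*}$. After such a time, the bounds $\rho\le ca_*$ and $|\dot r|\le c\sqrt{a_*}$ persist for a duration $\sqrt{a_*}$. The expected time spent in this region during $[T,2T+1]$ is at most $c(a_*/\Delta)\sqrt{a_*}$. Thus $\mathbb P(\mathcal G)\le c2^{-k_*}$.

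Suppose $\mathcal G$ does not occur, and let $a<a_*$. Consider a time $t$ counted by $S(I_j,a,v)$, with speed $V=|\dot r(t)|>4\sqrt{\kappa a_*}$. Within a time distance $4a_*/V\le\tau$ of $t$, the speed stays between $3V/4$ and $5V/4$. So $r$ traverses the entire band of half-width $a_*$ around that threshold, monotonically and at speed below $2v$. At most a fraction $2a/a_*$ of this passage has $\rho\le a$. Summing over passages gives

$$S(I_j,a,v)\le2S(I_j^+,a_*,2v),$$

where $I_j^+$ is $I_j$ extended by $\tau$ on each side. For $a\ge a_*$, round $a$ up to the next number of the form $2^{-k}\Delta$. Outside $\mathcal G$ we obtain

$$D^{\rm slow}(I_j)\le4\sum_{k=0}^{k_*}S(I_j^+,2^{-k}\Delta,2v).$$

Markov's inequality now yields

$$\mathbb P\big(\mathcal D_N^{\rm slow}(J)>z\big)\le c2^{-k_*}+\frac{ck_*\min(v,1)}z. \tag{20}$$

Taking $v=\infty$, $N=N_0u$, $z=u/p$ and the least admissible $k_*$ proves (14).

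For (15), fix $N$ and $z$. Make (20) small by choosing first $k_*$ large and then $v$ small. By Lemma 2, the complementary gate contributes at most $|\{t\in J:|\dot r|<2v\}|+o(1)$, whose expectation is at most $cv+o(1)$. The ungated $\mathcal D_N$ is at most the sum of the two contributions. This proves (15). ∎

### C. Design Guidelines

The controller can be designed as if the sensor were perfect. For a strictly proper plant, choosing a strictly proper controller ensures Assumption 2. If $\dot r$ is available, one can also discard the measurement at very low speeds:

$$\chi_i(t)=\mathbf 1\{|\dot r_i(t)|\ge v\}. \tag{21}$$

This removes the sign condition, the stationarity assumption and all randomness.

**Theorem 3.** Let Assumption 1 hold. Suppose $\dot r$ is uniformly continuous and the reference never stalls, in the sense that

$$\lim_{v\downarrow0}\ \sup_{s\ge0}\big|\{t\in[s,s+1]:|\dot r_i(t)|<v\}\big|=0\quad\text{for each }i. \tag{22}$$

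For every $0<\lambda'<\lambda$ there are positive $v,\Delta_0,\delta_0,Z$ with the following property. For all $\Delta\le\Delta_0$, all offsets and all $\delta\le\delta_0$, every solution of (4), (21) with $|x(0)|\le R/(2M)$ satisfies

$$|x(t)|\le Z\big(\mathrm e^{-\lambda't}|x(0)|+\delta\big),\qquad t\ge0. \tag{23}$$

**Proof:** Choose $N$ with $T/N\le\eta_0/4$. By (22), choose $v$ so that

$$\sum_i|\{t\in J:|\dot r_i|<2v\}|\le\eta_0/4$$

in every window. Then $\sigma\le\eta_0/4$. For small $\Delta$, Lemma 2 gives $\mathcal D_N(J)\le\eta_0/2$, uniformly in the window and the offsets. Taking $v$, and then $\Delta_0$ and $\delta_0$, small enough also ensures confinement. Thus (12) holds in every window, and iterating it gives (23). ∎

The step $\Delta$ does not appear in (23). Thresholds misplaced by at most $\delta/p$ can be represented by the noise $\nu$. So can reading and holding the encoder every $T_s$ seconds, provided $T_s\sup|\dot y|\le\delta$. Under the hypotheses of Theorem 3, the residual error is therefore bounded in terms of disturbances, calibration and timing alone.

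**Remark 2.** The step must be small in relation to the given loop and reference. For a linear loop, reducing $\Delta$ is equivalent to enlarging the reference, so this is the regime of long scans. We have not optimized the constants, and we do not certify the simulation in [5], whose amplitude is a single step.

## III. Application to Multitone and Lissajous Tracking

Consider the loop $y=H(s)\tilde e$ of [5], with $H$ scalar and strictly proper, and the reference

$$r(t)=a_0+\sum_{i=1}^ma_i\sin(\omega_it+\varphi_i),\qquad a_i,\omega_i>0\ \ (i\ge1). \tag{24}$$

Suppose $H$ has poles at every $\pm j\omega_i$, and at zero if $a_0\ne0$. For a minimal realization $(A,B,C)$, the reference is then a free response. Subtracting that response gives

$$\dot x=Ax+B\tilde e=(A-BC)x+B(\tilde e-e),\qquad e=-Cx.$$

Here $R=\infty$ and $K=CB$. The relevant condition is

$$A-BC\text{ is Hurwitz},\qquad CB=\lim_{s\to\infty}sH(s)\ge0. \tag{25}$$

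**Theorem 4.** Let $m\ge2$ and let the $\omega_i$ be rationally independent.

*i.* Suppose (25) holds. For independent uniform phases and offset, the probability of exact tracking tends to one as $\Delta\to0$. If $m\ge5$, then for all sufficiently small $\Delta$ and every offset, exact tracking holds for almost every phase vector.

*ii.* Suppose (25) fails. For all sufficiently small $\Delta$, no offset and no phase vector gives exact tracking, in the sense of (3), at any positive rate.

**Proof:** The reference is stationary and ergodic. It is also analytic and nonconstant, hence diffuse, so Theorem 1 gives the first claim. The characteristic function of $(r(0)-a_0,\dot r(0))$ is

$$(\zeta_1,\zeta_2)\mapsto\prod_{i=1}^m\mathrm J_0\Big(a_i\sqrt{\zeta_1^2+\omega_i^2\zeta_2^2}\Big).$$

The Bessel bound $|\mathrm J_0(z)|\le c(1+|z|)^{-1/2}$ makes it integrable on $\mathbb R^2$ when $m\ge5$. The joint density is then bounded, and Theorem 2 applies.

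For part *ii*, suppose (3) holds. At each fixed $t$, the difference $x(t)-\mathrm e^{(A-BC)t}x(0)$ is bounded independently of $x(0)$, by (1). Scaling $x(0)$ to infinity gives $|\mathrm e^{(A-BC)t}|\le Z\mathrm e^{-\lambda't}$. Hence $A-BC$ is Hurwitz.

It remains to exclude $CB<0$. Choose phases with positive sines and

$$\cos\varphi_1=\frac{b}{a_1\omega_1},\qquad \cos\varphi_2=-\frac{b}{a_2\omega_2},\qquad \cos\varphi_i=0\quad(i\ge3),$$

where $b>0$ is small. Then $\dot r(0)=0$. The Jacobian of $(r(0),\dot r(0))$ with respect to $(\varphi_1,\varphi_2)$ is

$$a_1a_2(\omega_1\sin\varphi_1\cos\varphi_2-\omega_2\cos\varphi_1\sin\varphi_2)<0.$$

The possible values of $(r(0),\dot r(0))$ therefore include a rectangle $(z_1,z_2)\times(-v_0,v_0)$.

If $\Delta<z_2-z_1$, the interval $(z_1,z_2)$ contains a threshold $z$. Some phase vector then crosses $z$ with velocity in $(0,|CB|\Delta)$. Such a transversal crossing persists under small changes of phase, and every forward phase orbit is dense in the torus. So every reference (24) has a time $t_0>0$ with

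$$r(t_0)=z,\qquad 0<\dot r(t_0)<|CB|\Delta.$$

Take $x=0$ up to $t_0$, and continue it by $\dot x=Ax+B\Delta$. Since $\dot y(t_0^+)=\dot r(t_0)+CB\Delta<0$, we have $y<z<r$ for a short time. On that interval $q(r)-q(y)=\Delta$, so this is a solution of the quantized loop. It leaves zero, contradicting (3). ∎

Thus the only part of positive realness that remains necessary here, beyond closed-loop stability, is a sign at infinite frequency. Unstable poles, nonminimum-phase zeros and any relative degree are allowed.

**Lissajous scans.** Let

$$r_x=x_0+a_x\cos(\omega_xt+\varphi_x),\qquad r_y=y_0+a_y\cos(\omega_yt+\varphi_y),$$

with positive amplitudes and frequencies. The frequency ratio may be irrational, in which case the scan is dense in its rectangle. Theorem 1 applies with independent uniform phases. Each component satisfies (22), so Theorem 3 applies for every choice of phases.

For a strictly proper linear stage, possibly with coupled axes, any strictly proper stabilizing robust regulator [16] satisfies both assumptions. Its constants are uniform over a neighborhood of the plant parameters, so exact tracking does not require an exact model.

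For a known nonlinear stage $\ddot y=\Psi(y,\dot y)+u$, with $\Psi$ globally Lipschitz, use

$$u=\ddot r-\Psi(r,\dot r)+k^2C_0(s/k)\,\tilde e,$$

where $C_0$ is a strictly proper controller stabilizing $1/s^2$. In the time scale $kt$, the unquantized error system is a fixed Hurwitz system plus a term that vanishes at zero and has Lipschitz constant $O(1/k)$. Assumption 1 therefore holds globally for large $k$, and $K=0$.

**Chaotic signals.** Theorem 1 uses the reference only through $q(r)$, so it also applies to observers. Let $\dot z=\Phi(z)$, with $\Phi$ globally Lipschitz, start from an invariant probability measure. Suppose only the scalar $q(Cz)$ is measured, and consider

$$\dot{\hat z}=\Phi(\hat z)+B\,[q(Cz)-q(C\hat z)].$$

This is (2) with $x=\hat z-z$ and $r=Cz$. Assume that the unquantized observer converges globally and uniformly exponentially, that $CB\ge0$, and that $C\Phi(z)\ne0$ almost surely. For a random offset, $\hat z-z$ then tends to zero exponentially, with probability tending to one as $\Delta\to0$. The quantizer remains static throughout.

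## IV. Conclusion

For references with stationary increments, the existence of occupation densities is the exact condition under which fine artificial quantization preserves tracking, with high probability, for all loops satisfying Assumptions 1 and 2. Near-grazing can cause failure at exceptional offsets. These offsets disappear for the ergodic references of Theorem 2, and for smooth non-stalling references when the measurement is gated. A comparable characterization for nonlinear loops whose reference spans only a few quantization steps remains open.
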